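# Second-order tolerance in moderately misspecified models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hjort showed that a narrow parametric model gives more precise estimates than a wider one inside a tolerance radius, and that the risk of a compromise between the two reduces to a normal mean risk. These results give no ranking when a bias coefficient vanishes, as it does whenever the narrow estimator remains consistent in the wide model. We carry the theory to the next order. (i) We find the risk difference in the degenerate case, for any number of extra parameters. For a consistent narrow estimator it is again a normal mean risk, with loss given by a curvature matrix $\Omega$. This yields the exact tolerance region. (ii) For every estimand, degenerate or not, the same normal problem describes what can be achieved by any estimator whose bias matches that of the wide estimator. Such an estimator can improve on the wide one at every local departure, at order $n^{-2}$, if and only if $\Omega$ has rank at least three.

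**Key words:** *compromise estimators, deficiency, local misspecification, statistical curvature, Stein effect, tolerance radius*

## 1. Introduction and motivating examples

We ask two questions about the choice between a narrow model $f(y,\theta,0)$ and a wide model $f(y,\theta,\gamma)$, where $\gamma$ has $q$ components. How much misspecification does the narrow model tolerate when the two maximum likelihood (ML) estimators of a scalar $\mu$ agree to first order? And can the wide estimator be improved at all moderate departures at once?

The starting point is Hjort (1993). Let $\kappa^2$ be the limiting variance matrix of $\sqrt n\,\hat\gamma$, put $Z_n=\sqrt n\,\hat\kappa^{-1}\hat\gamma$, and let the true $\gamma$ be $\kappa a/\sqrt n$. A compromise estimator is
$$\mu^*=\{1-c(Z_n)\}\hat\mu_{\rm narr}+c(Z_n)\hat\mu_{\rm wide}.\tag{1.1}$$
For any estimator $T$ and any rule $\hat a(z)$, write
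$$\Delta_n(T)=E(T-\mu)^2-E(\hat\mu_{\rm wide}-\mu)^2,\qquad R(a)=E\{\hat a(Z)-a\}\{\hat a(Z)-a\}^\top,$$
where $Z\sim\mathcal N_q(a,I)$. Hjort's theorem, extended to general $q$ by Hjort and Claeskens (2003), amounts to
$$n\Delta_n(\mu^*)\to b^\top\{R(a)-I\}b,\qquad \hat a(z)=c(z)z.\tag{1.2}$$
Here $b$ is $\kappa$ times Hjort's bias coefficient. For $q=1$ and $b\ne0$ the narrow estimator wins when $|a|<1$, which is the tolerance radius. For $b=0$ the limit is zero whatever $c$ is. This case includes some familiar comparisons.

**Example A.** Lifetimes are thought to be exponential but may be Weibull. Should their expectation be estimated by the sample average or from the Weibull fit?

**Example B.** A linear regression may have heterogeneous variances. Should a coefficient be estimated by ordinary least squares or with estimated weights? Hjort applies his radius to this question in his Example D. But $b=0$ for regression coefficients, so (1.2) does not decide it.

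**Example C.** Some extra covariates are independent of those in the model. When does adjusting for them pay?

**Example D.** A normal mean is believed to be zero. Should this belief be used when the variance is estimated?

Section 2 gives a risk identity. Section 3 uses it to find the risk difference when $b=0$, and Section 4 discusses the answer. In Examples A–C the answer is (1.2) with $bb^\top$ replaced by $\Omega/n$. Unlike $bb^\top$, the matrix $\Omega$ can have any rank up to $q$. Section 5 constructs estimators that exploit this for every estimand, also when $b\ne0$. Section 6 shows that no other bias-matched estimator does better, and Section 7 returns to the examples.

The first-order theory is reviewed by Claeskens and Hjort (2026). Bickel (1984) and Armstrong, Kline and Sun (2024) study optimal compromises in the normal problem. At that order a scalar estimand admits no uniform improvement, because $b^\top Z$ is admissible.

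Our comparisons are deficiencies in the sense of Hodges and Lehmann (1970). The matrix $\Omega$ is built from the curvature of Efron (1975), and the statistic $W_n$ below is a version of the approximate ancillary of Efron and Hinkley (1978). The second-order cost of estimated regression weights was found by Rothenberg (1984) and Carroll, Wu and Ruppert (1988).

A Stein effect acting through nuisance parameters is known in particular models. See Portnoy (1975) and Berger (1976a) for location families, and Brown (1990) and Spiess (2017) for normal regression with random covariates. Those results are exact, while ours are asymptotic. What we add is the risk formula and tolerance region for general smooth models, a construction for arbitrary estimands, and the matching lower bound.

## 2. Second-order framework for the problem

Let $Y_1,\dots,Y_n$ be i.i.d. with density $f(y,\eta)$, where $\eta=(\theta,\gamma)$ ranges over a compact box in $\mathbb R^{p+q}$ with $(\theta_0,0)$ in its interior. In regression, $Y_i$ includes the covariates, which have a fixed distribution. Write $\ell=\log f$ and $s=\nabla\ell$, and let $J$ be the information matrix. Block indices 1 and 2 refer to $\theta$ and $\gamma$. We assume throughout:

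- The densities have a common support, $\eta$ is identifiable, and $J(\eta)$ is nonsingular.
- The functions $\ell(y,\cdot)$ and $\mu$ are infinitely differentiable.
- Each derivative of $\ell$ of positive order is bounded over the box by a function of $y$ whose moments of every order are bounded in $\eta$.

Let $L$ be the likelihood, $S=\nabla\log L$, and $\mathbb P_n$ the sample average. We write $X_n=O_*(r_n)$ if every moment of $|X_n|/r_n$ is bounded, uniformly over the parameter values considered.

Two standard facts will be used freely. First, suppose a statistic $D$ has a locally bounded absolute moment of some order above one. Then $m(\eta)=E_\eta D$ is smooth, and its derivatives of order $k$ satisfy
$$\partial^km=E(D\,\partial^kL/L),\qquad \partial^kL/L=O_*(n^{k/2}).\tag{2.1}$$
This follows from Fubini's theorem along segments and uniform integrability. Moments of derivatives of $\ell$ are smooth in $\eta$ for the same reason.

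Second, the inequalities of Rosenthal and Sobolev give
$$\sup_{\eta'}|(\mathbb P_n-E_\eta)\partial^k\ell(\cdot,\eta')|=O_*(n^{-1/2}),\qquad k\ge1.$$
The Kullback–Leibler distance lies between two positive multiples of $|\eta'-\eta|^2$. Comparing the maximised likelihoods with those at $\eta$ and at $(\theta,0)$ therefore gives $\hat\eta-\eta=O_*(n^{-1/2})$ and $\hat\theta_{\rm narr}-\theta=O_*(n^{-1/2}+|\gamma|)$.

*Standard coordinates.* Replace $(\theta,\gamma)$ by $(\theta+J_{11}^{-1}J_{12}\gamma,\ \kappa^{-1}\gamma)$. Here $\kappa$ is the symmetric square root of $(J^{-1})_{22}$, and all matrices are taken at $(\theta,0)$. This is a smooth local change of parameter. It leaves the two ML estimators of $\mu$ unchanged and gives
$$J_{12}(\theta,0)=0,\qquad J_{22}(\theta,0)=I,\qquad b(\theta)=-\nabla_\gamma\mu(\theta,0),\qquad Z_n=\sqrt n\,\hat\gamma .$$
We use these coordinates unless otherwise stated, and put $a=\sqrt n\,\gamma$. The *local range* consists of $\theta$ near $\theta_0$ and bounded $a$. The *full range* is a fixed small neighbourhood of $(\theta_0,0)$.

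With probability $1-O(n^{-k})$ for every $k$, the wide estimator lies in the coordinate patch and solves its likelihood equation. The same holds for the narrow estimator in the local range. Statistics defined through the coordinates are set to zero outside the patch, which affects none of the expansions.

*Curvature.* Let $h(y,\eta)$ be the matrix of residuals obtained by regressing each entry of $\nabla^2\ell$ on $1$ and $s$ under $\eta$. Put
$$v=J^{-1}\nabla\mu=(v_1,v_2),\qquad w=hv=(w_1,\omega),\qquad \Omega(\theta)={\rm Var}_{\theta,0}\,\omega .$$
Thus $\omega$ has $q$ components, and $v_2(\theta,0)=-b(\theta)$. The sample counterpart of $w$ compares expected and observed information:
$$\widetilde W_n=(W_n^{(1)},W_n)=\sqrt n\,\mathbb P_nw(\cdot,\hat\eta)=\sqrt n\,\{J(\hat\eta)+\mathbb P_n\nabla^2\ell(\cdot,\hat\eta)\}v(\hat\eta).$$
Finally let $u_n=\sqrt n(\hat\eta-\eta)=(X_n,Z_n-a)$, and define the symmetric matrix $M(\eta)$ by
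$$x^\top Mx=\tfrac12x^\top\nabla^2\mu\,x+E\{(v^\top\nabla^2\ell\,x)(s^\top x)\}+\tfrac12E\nabla^3\ell[v,x,x].$$

**Proposition.** *(i) In the full range,*
$$u_n=J^{-1}S/\sqrt n+O_*(n^{-1/2}),\qquad \widetilde W_n=\sqrt n\,\mathbb P_nw(\cdot,\eta)+O_*(n^{-1/2}).$$
*In the local range $\hat\theta_{\rm narr}-\hat\theta=O_*(n^{-1})$. Along convergent sequences $(\theta,a)$, the triple $(X_n,Z_n,\widetilde W_n)$ converges in law, with all moments, to independent normal vectors $X,Z,\widetilde W$. Here $X\sim\mathcal N(0,J_{11}^{-1})$, $Z\sim\mathcal N(a,I)$, and $\widetilde W=(W^{(1)},W)$ has mean zero with ${\rm Var}\,W=\Omega$.*

*(ii) If a statistic $D$ has mean $m(\eta)$ and locally bounded second moment, then*
$$n^2\Delta_n(\hat\mu_{\rm wide}+D/n)=ED^2+2v^\top\nabla m+2E(D\,\Xi_n),\tag{2.2}$$
*where $\Xi_n$ does not depend on $D$ and, in the full range,*
$$\Xi_n=u_n^\top\widetilde W_n+u_n^\top Mu_n+O_*(n^{-1/2}).\tag{2.3}$$

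**Proof.** The formula for $u_n$ is the linearised likelihood equation. In the local range $J_{12}(\eta)=O(n^{-1/2})$, so both $X_n$ and $\sqrt n(\hat\theta_{\rm narr}-\theta)$ equal $J_{11}^{-1}S_1/\sqrt n+O_*(n^{-1/2})$.

We have $Ew=0$ and $Ews^\top=0$ for all $\eta$. Differentiating the first identity gives $E\nabla w=0$, and the formula for $\widetilde W_n$ follows by Taylor expansion. The central limit theorem now gives (i).

For (ii), define $\Xi_n=n(\hat\mu_{\rm wide}-\mu)-v^\top S$. Expanding the square and using $E(DS)=\nabla m$ gives (2.2). To one more term, the likelihood equation reads
$$0=S+\sqrt n\,(\mathbb P_n\nabla^2\ell)u_n+\tfrac12(E\nabla^3\ell)[\,\cdot\,,u_n,u_n]+O_*(n^{-1/2}).\tag{2.4}$$
By the definition of $h$,
$$\sqrt n\,\mathbb P_n\nabla^2\ell=-\sqrt n\,J+\sqrt n\,\mathbb P_nh+\sum_kE(s_k\nabla^2\ell)\,u_{n,k}+O_*(n^{-1/2}).\tag{2.5}$$
Insert this in (2.4), multiply by $v^\top$, and use
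$$n(\hat\mu_{\rm wide}-\mu)=\sqrt n\,v^\top Ju_n+\tfrac12u_n^\top\nabla^2\mu\,u_n+O_*(n^{-1/2}).$$
The result is (2.3). ∎

The middle term of (2.2) requires us to differentiate an asymptotic expansion. Let $V_n$ be $\sqrt n(\mathbb P_n-E_\eta)$ applied to a finite list of derivatives of $\ell$ at $\eta$. Call a statistic *expandable* on a range if
$$D=F_0(\eta,a,V_n)+n^{-1/2}F_1(\eta,a,V_n)+O_*(n^{-1}),$$
where the $F_j$ are smooth, and they and each of their derivatives are bounded by polynomials in the last argument, uniformly on the range.

**Lemma.** *Let $D$ be expandable. Let $V$ be centred normal with the variance of $V_n$, and let $k_{ijl}$ be the third cumulants of the listed derivatives. Then*
$$ED=G_0(\eta,a)+n^{-1/2}G_1(\eta,a)+r_n(\eta),$$
$$G_0=EF_0(V),\qquad G_1=EF_1(V)+\tfrac16\sum k_{ijl}\,E\partial_{ijl}F_0(V).$$
*The $G_j$ are smooth with bounded derivatives, and $r_n=O(n^{-1})$. On any slightly smaller range, $\nabla r_n=O(n^{-1/6})$.*

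**Proof.** The expansion is the usual one for smooth functions; compare Götze and Hipp (1978). Replace the summands of $V_n$ one at a time by normal ones. Each replacement contributes $\frac16n^{-3/2}\sum k_{ijl}E\partial_{ijl}F_0+O(n^{-2})$, with the derivative evaluated at a hybrid sum. The same replacement argument shows that the hybrid sum may be changed to $V$ with error $O(n^{-1/2})$ in this expectation. It also handles $F_1$.

Along a segment of variance matrices, singular or not, a normal expectation satisfies
$$\frac{d}{dt}E_{\Sigma+t\Sigma'}F=\tfrac12{\rm tr}(\Sigma'\,E_{\Sigma+t\Sigma'}\nabla^2F).$$
This gives the smoothness of the $G_j$.

By (2.1) and $a=\sqrt n\,\gamma$, the third derivatives of $r_n$ are $O(n^{3/2})$. A central difference with step $t$ therefore gives $\nabla r_n=O(n^{-1}/t+n^{3/2}t^2)$. Take $t=n^{-5/6}$. ∎

## 3. Solution

Let a dot denote the directional derivative $v_1^\top\nabla_\theta$. At $(\theta,0)$ define
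$$N_{jk}=E\Big(\frac{\partial\ell}{\partial\gamma_j}\,v_1^\top\nabla_\theta\frac{\partial\ell}{\partial\gamma_k}\Big),\qquad \Gamma_{jk}=E\Big(v_1^\top\nabla_\theta\frac{\partial^2\ell}{\partial\gamma_j\partial\gamma_k}\Big),$$
$$B=-\tfrac12(\nabla_\gamma^2\mu+N+N^\top+\Gamma),\qquad \nu={\rm tr}(M_{11}J_{11}^{-1}).$$
We write $b\equiv0$ if $b$ vanishes in a neighbourhood of $\theta_0$, and similarly for $B$. If $b\equiv0$, then $M_{22}(\theta,0)=-B$.

**Theorem 1.** *Let $c$ in (1.1) be smooth, with $c$ and all its derivatives of at most polynomial growth. Let $\hat a(z)=c(z)z$. The following limits hold uniformly for bounded $a$.*

*(i) Formula (1.2) holds, uniformly for $\theta$ near $\theta_0$.*

*(ii) If $b(\theta_0)=0$ and $\theta=\theta_0+O(n^{-1/2})$, then*
$$n^{3/2}\Delta_n(\mu^*)\to2\,\dot b(\theta_0)^\top\{a-E\hat a(Z)\}.\tag{3.1}$$

*(iii) If $b\equiv0$, put $G(\theta,a)=E[\{1-c(Z)\}Z^\top B(\theta)Z]$. Then, uniformly for $\theta$ near $\theta_0$,*
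$$\begin{aligned}n^2\Delta_n(\mu^*)\to{}&{\rm tr}\,\Omega\{R(a)-I\}\\&+E\{c(Z)Z^\top BZ-a^\top Ba\}^2-E\{Z^\top BZ-a^\top Ba\}^2\\&+2\{\nu G+\dot G-(Na)^\top\nabla_aG\}.\end{aligned}\tag{3.2}$$

**Proof.** It is enough to argue along convergent sequences $(\theta,a)$. Iterating the Taylor expansions of the two likelihood equations, and expanding the coefficients in $\gamma=a/\sqrt n$, gives
$$\sqrt n(\hat\mu_{\rm narr}-\hat\mu_{\rm wide})=b(\theta)^\top(a+S_2/\sqrt n)+n^{-1/2}Q_1+n^{-1}Q_2+O_*(n^{-3/2}).\tag{3.3}$$
Here $Q_1,Q_2$ are polynomials in $(a,V_n)$ with coefficients smooth in $\theta$.

Hence $A=\sqrt n(\mu^*-\hat\mu_{\rm wide})$ is expandable. Its $G_0$ is $b(\theta)^\top$ times a smooth function, and that function equals $E\{Z-\hat a(Z)\}$ at $\gamma=0$. Use (2.2) with $D=\sqrt n\,A$, together with the Lemma:
$$n^{3/2}\Delta_n=\sqrt n\,EA^2+2\sqrt n\,v_2^\top\nabla_aG_0+2v_1^\top\nabla_\theta G_0+2E(A\Xi_n)+O(|v_2|)+o(1).$$
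Now $v_2\to-b$ and $\nabla_aG_0\to E[(Z-a)\,b^\top\{Z-\hat a(Z)\}]$. Dividing by $\sqrt n$ gives (i). In case (ii), $A$ is $O_*(n^{-1/2})$, while $v_2$ and $\nabla_aG_0$ are $O(n^{-1/2})$. Only $2v_1^\top\nabla_\theta G_0$ survives, and this gives (3.1).

Now let $b\equiv0$. We first show that
$$n(\hat\mu_{\rm narr}-\hat\mu_{\rm wide})=Z_n^\top BZ_n-Z_n^\top W_n+O_*(n^{-1/2}).\tag{3.4}$$
Differentiating $J=-E\nabla^2\ell$ gives, at $\gamma=0$,
$$\{v_1^\top\,\partial J_{12}/\partial\gamma_k\}_j=-\Gamma_{jk}-N_{kj}.\tag{3.5}$$
Expand the narrow likelihood equation around $\hat\eta$ and multiply it by $v_1^\top$. At $\hat\eta$ we have $\mathbb P_ns=0$ and $\mathbb P_n\nabla^2\ell=\mathbb P_nh-J$. Also $J_{12}(\hat\theta,0)=0$ and $v_2(\hat\eta)=O_*(n^{-1/2})$. With (3.5) this yields
$$0=-n\nabla_\theta\mu^\top(\hat\theta_{\rm narr}-\hat\theta)-Z_n^\top W_n-Z_n^\top(\Gamma+N)Z_n+\tfrac12Z_n^\top\Gamma Z_n+O_*(n^{-1/2}).$$
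Since $\nabla_\gamma\mu(\hat\theta,0)=0$,
$$n(\hat\mu_{\rm narr}-\hat\mu_{\rm wide})=n\nabla_\theta\mu^\top(\hat\theta_{\rm narr}-\hat\theta)-\tfrac12Z_n^\top\nabla_\gamma^2\mu\,Z_n+O_*(n^{-1/2}).$$
The last two displays prove (3.4).

By (3.3), $D=n(\mu^*-\hat\mu_{\rm wide})$ is expandable. By (3.4) it converges, jointly with the variables in the Proposition, to $\psi(Z)^\top W+g(Z)$, where
$$\psi(z)=\hat a(z)-z,\qquad g(z)=\{1-c(z)\}z^\top Bz.$$
Its $G_0$ therefore equals $G$ at $\gamma=0$. Independence and $M_{22}=-B$ give
$$\begin{aligned}ED^2&\to E\psi^\top\Omega\psi+Eg^2,\\E(D\Xi_n)&\to E\psi^\top\Omega(Z-a)+\nu G-E\{g\,(Z-a)^\top B(Z-a)\}.\end{aligned}\tag{3.6}$$

For the remaining term of (2.2), differentiate the second block of $Jv=\nabla\mu$ with respect to $\gamma$. By (3.5),
$$\partial v_2/\partial\gamma^\top=\nabla_\gamma^2\mu+\Gamma+N^\top=-2B-N\qquad\text{at }\gamma=0.$$
So $\sqrt n\,v_2\to-(2B+N)a$. The Lemma then gives
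$$v^\top\nabla m\to\dot G-\{(2B+N)a\}^\top\nabla_aG,\qquad \nabla_aG=E\{g\,(Z-a)\}.$$

Insert these limits in (2.2). The terms containing $\Omega$ add up to
$$E\psi^\top\Omega\psi+2E\psi^\top\Omega(Z-a)={\rm tr}\,\Omega\{R(a)-I\}.\tag{3.7}$$
Since $(Z-a)^\top B(Z-a)+2a^\top B(Z-a)=Z^\top BZ-a^\top Ba$, the other terms are the last line of (3.2) plus $E\{g^2-2g\,(Z^\top BZ-a^\top Ba)\}$. Completing the square gives the middle line. ∎

The matrix $B$ is the quadratic part of the modelling bias. For fixed small $\gamma$, let $\theta_{\rm lf}$ be the least false parameter, that is, the limit of $\hat\theta_{\rm narr}$. Then
$$\mu(\theta_{\rm lf},0)-\mu(\theta,\gamma)=b^\top\gamma+O(|\gamma|^2).$$
If $b\equiv0$, the calculation behind (3.4), with $E_\eta$ in place of $\mathbb P_n$, sharpens the right side to $\gamma^\top B\gamma+O(|\gamma|^3)$. So if the narrow estimator is consistent throughout a neighbourhood of $(\theta_0,0)$, both $b$ and $B$ vanish identically. This proves the following.

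**Result.** *Suppose $\hat\mu_{\rm narr}$ is consistent under the wide model, or more generally that $b\equiv0$ and $B\equiv0$. Then*
$$n^2\Delta_n(\mu^*)\to{\rm tr}\,\Omega\{R(a)-I\}.\tag{3.8}$$
*In particular, for large $n$ the narrow estimator is better than the wide one if*
$$a^\top\Omega a<{\rm tr}\,\Omega,\tag{3.9}$$
*and worse if the inequality is reversed. For $q=1$ and $\Omega>0$ the boundary is $|\gamma|=\kappa/\sqrt n$ in the original coordinates, whatever the estimand.*

## 4. Discussion

*4A. The shape of the tolerance region.* When $b\ne0$ the region is the known strip $|b^\top a|<|b|$. When $b=0$ but $\dot b\ne0$, formula (3.1) shows that the narrow estimator wins on the half-space $\dot b^\top a<0$ and loses on the opposite one.

Under the Result, with $\Omega\neq0$, the region (3.9) contains the open unit ball. It is a bounded ellipsoid if $\Omega$ is nonsingular, and the ball of radius $\sqrt q$ if $\Omega$ is proportional to $I$. For $q=1$ the risk curves $R(a)$ in Hjort's Section 6 rank the smooth compromise estimators in this case too.

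If $b\equiv0$ but $B$ does not vanish, put $B_1=\nu B+\dot B$. Taking $c=0$ in (3.2) gives the quartic
$$\begin{aligned}n^2\Delta_n(\hat\mu_{\rm narr})\to{}&a^\top\Omega a-{\rm tr}\,\Omega+(a^\top Ba)^2-4|Ba|^2-2\,{\rm tr}\,B^2-({\rm tr}\,B)^2\\&+2a^\top(B_1-2BN)a+2\,{\rm tr}\,B_1.\end{aligned}\tag{4.1}$$
Example D shows that the tolerance region can then be empty.

*4B. Pre-test weights.* Suppose $c$ is only bounded and almost everywhere continuous, as for the Akaike and limited translation rules. Then (3.2) holds after both sides are averaged over $\theta$ against a smooth density supported near $\theta_0$.

Indeed, (3.6) and $m\to G$ need only weak convergence and uniform integrability. So does the limit of $v_2^\top\nabla_\gamma m=\sqrt n\,v_2^\top E(DS_2/\sqrt n)$. The term $v_1^\top\nabla_\theta m$ is handled by integration by parts in place of the Lemma.

*4C. Computing $\Omega$.* Under a change of parameter $h$ transforms as a bilinear form, because the extra term in the chain rule is linear in the score. In the original coordinates, therefore,
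$$\Omega={\rm Var}\{\kappa\,(-J_{21}J_{11}^{-1},\ I)\,h\,J^{-1}\nabla\mu\}.\tag{4.2}$$
Only moments under the narrow model are needed.

*4D. Scope.* We assume more smoothness and more moments than the first-order theory needs. At points where $b=\dot b=0$ but $b$ does not vanish nearby, we obtain only $\Delta_n=o(n^{-3/2})$. Such points form a nowhere dense set. If $\Omega=0$ in the Result, any difference in risk is $o(n^{-2})$ and is not determined here.

## 5. A new class of compromise estimators

From now on $b$ and $B$ are arbitrary.

*5A. Using the curvature statistic alone.* By (3.4), a compromise in the situation of the Result adds $\psi(Z_n)^\top W_n/n$ to the wide estimator, to leading order. We can add such a term for any estimand. When $b\ne0$, however, even a bias of order $n^{-3/2}$ affects (2.2), so that bias has to be removed.

For $j=1,\dots,q$ put
$$A_j(\eta)=\{J^{-1}E(\omega_j\nabla^2\ell)J^{-1}\}_{22},\qquad e_j(\eta)=E[\omega_j\,{\rm tr}\{J^{-1}(\nabla^2\ell+ss^\top)\}].$$
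Let $\psi(\theta,z)$ be smooth with values in $\mathbb R^q$. Assume that it and all its derivatives are bounded, and that it tends to zero as $|z|\to\infty$, uniformly in $\theta$. Define
$$\hat\mu_\psi=\hat\mu_{\rm wide}+\frac1n\,\psi^\top W_n-\frac1{2n^{3/2}}\sum_{j=1}^q\{{\rm tr}(A_j\nabla_z^2\psi_j)-e_j\psi_j\},\tag{5.1}$$
with all functions evaluated at $\hat\eta$ and $z=Z_n$.

**Theorem 2.** *Let $R_\theta$ be the risk matrix of the rule $z+\psi(\theta,z)$. Uniformly in the full range, with no bound on $a=\sqrt n\,\gamma$,*
$$E\hat\mu_\psi-E\hat\mu_{\rm wide}=O(n^{-2}),\qquad n^2\Delta_n(\hat\mu_\psi)={\rm tr}\,\Omega(\theta)\{R_\theta(a)-I\}+o(1).$$

**Proof.** Fix $\eta$ and $j$, and put $\varphi(x)=\psi_j(\theta,a+x_2)$ for $x=(x_1,x_2)\in\mathbb R^{p+q}$. We first compute the mean of $\psi_j(\hat\theta,Z_n)W_{n,j}$. For this calculation only, make a linear change of parameter so that $J(\eta)=I$, and transform $\varphi$ accordingly.

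Let $A=E(\omega_j\nabla^2\ell)=E(\omega_jh)$ and $C=E(\omega_jss^\top)$. Differentiating $E\omega_js=0$ and $E\nabla\omega_j=0$ gives
$$E(\nabla\omega_j\,s^\top)=-(A+C),\qquad E\nabla^2\omega_j=A+C.$$
Let $U,H,W^0,W^1$ be $\sqrt n\,\mathbb P_n$ applied at $\eta$ to $s,h,\omega_j,\nabla\omega_j$, respectively. All four are linear in $V_n$. By (2.4), (2.5) and Taylor expansion,
$$\begin{aligned}u_n&=U+n^{-1/2}\{HU+Q(U)\}+O_*(n^{-1}),\\W_{n,j}&=W^0+n^{-1/2}\{U^\top W^1+\tfrac12U^\top(A+C)U\}+O_*(n^{-1}),\end{aligned}$$
where $Q$ is quadratic. The product is thus expandable on the full range, with $F_0=W^0\varphi(U)$ and
$$F_1=\varphi(U)\{U^\top W^1+\tfrac12U^\top(A+C)U\}+W^0\,\nabla\varphi(U)^\top HU+W^0\chi(U).$$
The function $\chi$ collects the effects of $Q$ and of $\hat\theta-\theta$.

Under the approximating normal law, $(W^0,H)$ is independent of $U$. Moreover $E(W^0H)=A$ and $E(W^1\mid U)=-(A+C)U$. Hence $G_0=0$. The cumulant term in the Lemma is $\frac12{\rm tr}(C\,E\nabla^2\varphi)$. Normal integration by parts gives
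$$E(\varphi\,UU^\top)=E\nabla^2\varphi+I\,E\varphi,\qquad E(U\,\nabla\varphi^\top)=E\nabla^2\varphi.$$
Therefore
$$\begin{aligned}G_1&=\tfrac12{\rm tr}(C\,E\nabla^2\varphi)-\tfrac12{\rm tr}\{(A+C)(E\nabla^2\varphi+I\,E\varphi)\}+{\rm tr}(A\,E\nabla^2\varphi)\\&=\tfrac12{\rm tr}(A\,E\nabla^2\varphi)-\tfrac12{\rm tr}(A+C)\,E\varphi.\end{aligned}$$
Undoing the linear change, this is $\frac12E\{{\rm tr}(A_j\nabla_z^2\psi_j)-e_j\psi_j\}$. The last term of (5.1) cancels it.

So $D=n(\hat\mu_\psi-\hat\mu_{\rm wide})$ is expandable with $G_0=G_1=0$. The Lemma gives $m=O(n^{-1})$ and $\nabla m=O(n^{-1/6})$. This proves the first assertion and removes the middle term of (2.2).

For the second assertion, take any sequence of parameter values. Pass to a subsequence along which $\theta$ converges and $a$ either converges or tends to infinity. In the first case the Proposition gives the limit (3.7) for $ED^2+2E(D\Xi_n)$. In the second case $\psi(\hat\theta,Z_n)\to0$ in every moment, and both sides of the assertion tend to zero. ∎

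*5B. Uniform improvement.* Suppose $\Omega(\theta_0)$ has rank $k\ge3$. Let $P(\theta)$ project onto the eigenvectors of the $k$ largest eigenvalues of $\Omega(\theta)$. Let $\Omega^-$ be the inverse of $\Omega$ on that space, extended by zero. Both are smooth near $\theta_0$, because of the spectral gap.

Let $\alpha(\theta)>0$ be smooth and at most the $k$th largest eigenvalue; $\alpha=1/{\rm tr}\,\Omega^-$ will do. Following James and Stein (1961) and Berger (1976b), take
$$\psi(\theta,z)=-\frac{(k-2)\,\alpha\,\Omega^-z}{1+|z|^2}.\tag{5.2}$$
This meets the conditions of 5A. Since $\Omega\Omega^-=P$,
$${\rm div}(\Omega\psi)\le-\frac{(k-2)^2\alpha}{1+|z|^2},\qquad \psi^\top\Omega\psi\le\frac{(k-2)^2\alpha}{1+|z|^2}.$$
Integration by parts in (3.7), together with Theorem 2, gives
$$n^2\Delta_n(\hat\mu_\psi)\le-(k-2)^2\alpha\,E\frac1{1+|Z|^2}+o(1),\tag{5.3}$$
uniformly in the full range. There is a gain of order $n^{-2}$ at every moderate departure, and no loss of that order anywhere in the neighbourhood.

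## 6. Comparison with all estimators

Some restriction on bias is needed in a second-order comparison. With $\mu_0=\mu(\theta_0,0)$, the estimator $\hat\mu_{\rm wide}-t(\hat\mu_{\rm wide}-\mu_0)/n$ has $n^2\Delta_n\to-2t\,v^\top Jv$ at $\theta_0$, for any $t$.

Call a sequence $T_n$ *bias-matched* if, uniformly in the local range,
$$ET_n-E\hat\mu_{\rm wide}=o(n^{-3/2}).$$
If $b\equiv0$ we require only $o(n^{-1})$. The estimators (5.1) are bias-matched, and so are those of the Result.

Put $\Omega=\Omega(\theta_0)$, and measure performance by
$$\rho(a)=\inf_{\varepsilon>0}\ \limsup_n\ \sup_{|\theta-\theta_0|\le\varepsilon,\ |\sqrt n\gamma-a|\le\varepsilon}n^2\Delta_n(T_n).$$
For the estimators just mentioned, $\rho$ is the limit already found.

**Theorem 3.** *For every bias-matched sequence $T_n$ there is a measurable rule $\hat a$ such that*
$$\rho(a)\ge E\{\hat a(Z)-a\}^\top\Omega\{\hat a(Z)-a\}-{\rm tr}\,\Omega\qquad\text{for all }a.$$

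**Proof.** We bound Bayes risks by integrating by parts against a smooth prior, a familiar device in second-order theory (see Levit, 1980). A standard compactness argument then produces the rule.

We may assume that $\rho<\infty$ somewhere. Choose finitely many points $a_i$, real numbers $\rho_i>\rho(a_i)$, and probabilities $p_i$. Take a prior density
$$\lambda(\theta,a)=\pi(\theta)\Pi(a),\qquad \Pi=\sum p_i\Pi_i,$$
where $\pi$ and $\Pi_i$ are smooth densities with finite Fisher information, supported close to $\theta_0$ and $a_i$. For small supports and large $n$ we have $n^2\Delta_n\le\rho_i$ on a neighbourhood of the $i$th piece.

Put $D=n(T_n-\hat\mu_{\rm wide})$ and $m=ED$. Let $\bar E$ denote expectation over prior and data, and let $\|D\|^2=\bar ED^2$. We integrate (2.2) against $\lambda$ and remove three terms.

First, since $\nabla_\gamma=\sqrt n\,\nabla_a$,
$$\int\lambda\,v^\top\nabla m=-\int m\,\{{\rm div}_\theta(\lambda v_1)+\sqrt n\,{\rm div}_a(\lambda v_2)\}=o(1).$$
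In general the bracket is $O(\sqrt n)$ and $m=o(n^{-1/2})$. If $b\equiv0$, the bracket is $O(1)$ and $m=o(1)$.

Second, $X_n=J_{11}^{-1}S_1/\sqrt n+O_*(n^{-1/2})$. Apply (2.1) to the statistic $DW_n^{(1)}$ and integrate by parts in $\theta$. The Cauchy–Schwarz inequality and the finite information of $\pi$ give
$$\bar E(D\,X_n^\top W_n^{(1)})=O(n^{-1/2})\|D\|.$$

Third, $n^{-1}\nabla^2L/L=Ju_nu_n^\top J-J+O_*(n^{-1/2})$. By (2.1),
$$\bar E(D\,u_n^\top Mu_n)=\int\lambda\,\{m\,{\rm tr}(MJ^{-1})+n^{-1}{\rm tr}(J^{-1}MJ^{-1}\nabla^2m)\}+O(n^{-1/2})\|D\|.$$
After two integrations by parts the integral is $O(\sup|m|)=o(1)$.

What remains is
$$\int\lambda\,n^2\Delta_n=\|D\|^2+2\bar E\{D\,(Z_n-a)^\top W_n\}+o(1)(1+\|D\|).$$
The left side is bounded above, so $\|D\|$ is bounded. Completing the square gives
$$\sum p_i\rho_i\ge\bar E(D+Z_n^\top W_n-a^\top W_n)^2-\int\pi(\theta)\,{\rm tr}\,\Omega(\theta)\,d\theta+o(1).\tag{6.1}$$

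Now fix $\theta$. Since $D+Z_n^\top W_n$ is a statistic, its mean squared distance from $a^\top W_n$ is at least the expected posterior variance
$$E_{\theta,0}\int\Lambda_n(a)\{(a-\bar a_n)^\top W_n\}^2\,\Pi(a)\,da.\tag{6.2}$$
Here $\Lambda_n(a)=L(\theta,a/\sqrt n)/L(\theta,0)$, and $\bar a_n$ is the posterior mean of $a$ given $\theta$ and the data. Under $(\theta,0)$, Taylor expansion gives
$$\log\Lambda_n(a)=a^\top Z_n-\tfrac12|a|^2+o_p(1),$$
uniformly on the support of $\Pi$. Also $(Z_n,W_n)$ converges to an independent normal pair. By Fatou's lemma the lower limit of (6.2) is at least $r(\Pi,\Omega(\theta))$, the Bayes risk in the normal problem with prior $\Pi$ and loss matrix $\Omega(\theta)$.

Apply Fatou's lemma once more, in $\theta$, to (6.1). Then shrink the supports. The Bayes risk is continuous in the loss matrix and under weak convergence of priors on a compact set, so
$$\sum p_i\rho_i+{\rm tr}\,\Omega\ge r\Big(\sum p_i\delta_{a_i},\Omega\Big).\tag{6.3}$$

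For real $t>\rho(a)$, let $\mathcal K(a,t)$ be the set of rules, with values in the range of $\Omega$, whose risk at $a$ is at most $t+{\rm tr}\,\Omega$. Inequality (6.3) holds for all weights $p_i$ and all $\rho_i>\rho(a_i)$. The minimax theorem for a finite parameter set and convex loss therefore shows that any finitely many of the sets $\mathcal K(a,t)$ intersect.

Fix $a_1$ with $\rho(a_1)<\infty$, and intersect the sets with the Hilbert space $L^2\{\mathcal N(a_1,I)\}$. They are convex, and closed by Fatou's lemma, hence weakly closed. Each $\mathcal K(a_1,t)$ lies in this space and is bounded, hence weakly compact. So all the sets have a common element $\hat a$. ∎

The bound is sharp. Suppose $\hat a$ has finite risk everywhere. For $a$ in a cube, the density of $Z$ is at most a constant times the sum of the densities at the vertices. Approximate the component of $\hat a(z)-z$ in the range of $\Omega$, in $L^2$ of that sum, by smooth compactly supported functions $\psi$. By Theorem 2, the estimators (5.1) then come arbitrarily close to the bound, uniformly on the cube.

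**Corollary.** *A bias-matched estimator with $\rho\le0$ everywhere and $\rho<0$ somewhere exists if and only if ${\rm rank}\,\Omega\ge3$. In that case (5.1) with (5.2) has $\rho<0$ everywhere.*

**Proof.** Sufficiency is (5.3). Conversely, given such an estimator, Theorem 3 provides a rule $z+\psi(z)$ for which (3.7) is nonpositive everywhere and negative at some $a_0$. In particular $\Omega\ne0$.

Let $\lambda_1$ be the largest eigenvalue of $\Omega$ and $P$ the projection onto its range. We use the standard argument for changing the loss matrix. Since $\Omega^2\le\lambda_1\Omega$, the estimator $PZ+\Omega\psi(Z)/\lambda_1$ of $Pa$ is at least as good as $PZ$ under Euclidean squared error, and better at $a_0$.

Fix $(I-P)a=(I-P)a_0$ and average this estimator over $(I-P)Z$. The result dominates the usual estimator of a normal mean in dimension ${\rm rank}\,\Omega$. That estimator is admissible in dimensions one and two (Stein, 1956). ∎

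## 7. Examples

We work in the original coordinates and use (4.2), except in Example D. Covariates are taken to be bounded.

**Example A.** Let the survival function be $\exp\{-(\theta y)^{1+\gamma}\}$ and let $\mu=EY$. The narrow estimator is $\bar Y$, which is always consistent.

Use the parameters $(\log\theta,\gamma)$ and put $x=\theta Y$. At $\gamma=0$ the scores are $1-x$ and $1+(1-x)\log x$. Also $\kappa^2=6/\pi^2$ and $v=(-\mu,0)$. The second derivative in $\log\theta$ is $-x$, which has residual zero. The mixed derivative $1-x-x\log x$ has the same residual as $-\log x$.

Now $\log x$ has variance $\pi^2/6$. Its covariance is $-1$ with the first score, which has variance 1. Its covariance is $1$ with the efficient score for $\gamma$, which has variance $\pi^2/6$. Hence
$$\Omega=\mu^2\,\frac6{\pi^2}\Big(\frac{\pi^2}6-1-\frac6{\pi^2}\Big)\approx0.0225\,\mu^2 .$$
Thus $n^2\Delta_n(\bar Y)\to\Omega(a^2-1)$. The sample average wins for $|\gamma|<\sqrt6/(\pi\sqrt n)$.

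**Example B.** Given covariates $(x,d)$, let $Y\sim\mathcal N\{\beta^\top x,\sigma^2(1+\gamma^\top d)\}$, and let $\mu=l^\top\beta$. Ordinary least squares is consistent.

Put $t=l^\top(Exx^\top)^{-1}x$, and let $r$ be the residual from the population regression of $td$ on $x$. With $\epsilon$ the standardised error, $\omega=-\sigma\kappa r\epsilon$. So
$$\kappa^2=2({\rm Var}\,d)^{-1},\qquad \Omega=\sigma^2\kappa\,E(rr^\top)\,\kappa .$$
Consider the slope in simple regression, with $d$ equal to the single uniformly distributed covariate. Then $Er^2=4/5$ and $\Omega=1.6\,\sigma^2/{\rm Var}\,d>0$. This proves, for random design, the conclusion about weighted least squares in Hjort's Example D, with the radius stated there.

For a constant mean, $x=1$, we get $\Omega=2\sigma^2I_q$. The tolerance region is $|a|^2<q$. For $q\ge3$, the ordinary compromise (1.1) with
$$c(z)=1-\frac{q-2}{1+|z|^2}$$
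already beats the wide estimator at every $a$.

In the same model take instead a quantile $\mu=\beta+z_0\sigma(1+\gamma^\top d_0)^{1/2}$, with $z_0\ne0$ and $d_0\ne Ed$. Now $b\ne0$. The part of $\omega$ that is odd in $\epsilon$ is unchanged, and the remainder is even. Hence $\Omega\ge2\sigma^2I_q$. For $q\ge3$ the estimator (5.1) with (5.2) improves on the wide estimator at every $a$.

**Example C.** Let $Y\sim\mathcal N(\beta^\top x+\gamma^\top d,\sigma^2)$, where $d$ has mean zero and is independent of $x$. Let $\mu=l^\top\beta$, with $t$ as above. The narrow estimator is consistent. Here $\omega=-\kappa\,td$ and $\kappa^2=\sigma^2({\rm Var}\,d)^{-1}$, so $\Omega=\sigma^2(Et^2)I_q$.

Adjustment pays when $|a|^2>q$. The uniform improvement for $q\ge3$ is the large-sample form of the phenomenon studied by Brown (1990) and Spiess (2017).

**Example D.** Let $Y\sim\mathcal N(\gamma\sqrt\theta,\theta)$ and $\mu=\theta$. These are standard coordinates, and
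$$b\equiv0,\quad \Omega=0,\quad N=-\theta,\quad B=\theta,\quad \dot B=2\theta^2,\quad \nu=0.$$
Formula (4.1) gives $\theta^2(a^4+4a^2+1)$. This agrees with the exact mean squared errors, which are $\theta^2(2n+4a^2+a^4)/n^2$ for the narrow estimator and $\theta^2(2n-1)/n^2$ for the wide one. The narrow ML estimator loses even when the narrow model is true, so the condition on $B$ in the Result cannot be dropped.
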